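# Integrability of the contact pressure for plane elastic bodies with Lipschitz boundaries

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the Signorini problem with given friction for a plane homogeneous isotropic elastic body whose contact boundary is only Lipschitz. The direction of the unilateral constraint is a Lipschitz field, such as the normal of a flat or $C^{1,1}$ foundation. For $L^2$ data and a $W^{1,2}$ obstacle we prove that, away from the ends of the contact boundary, the pressure is square integrable and the displacement belongs to $H^{3/2}$. The Lipschitz constant is arbitrary. For correspondingly integrable data the pressure lies in $L^p$ for some $p>2$, and for any given finite $p$ if the Lipschitz constant is small enough. No exponent above $2$ serves all Lipschitz constants, and the result fails for measurable elasticity coefficients. For a body clamped at the top and sliding along its sides, we deduce convergence of discretized shape optimization problems with an $L^2$ least squares cost or a penalized peak pressure cost.

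*Keywords:* contact problems, contact pressure, Lipschitz domains, reciprocal variational formulation, shape optimization

*MSC 2020:* 74M15, 35J86, 35B65, 49Q10, 65N30

## Introduction

Contact surfaces are designed in order to influence the contact pressure. The admissible shapes are usually graphs of uniformly Lipschitz functions. On such shapes the variational theory provides the pressure only as a non-negative element of $H^{-1/2}$, that is, as a measure which might be singular. Haslinger [14] sets aside the minimization of the peak pressure because of this lack of regularity. Following [15], he also measures the distance from a desired pressure in a dual norm. This raises a basic question: is the contact pressure of a Lipschitz body a function, and how integrable is it?

For linear boundary conditions the answer is known. Dahlberg, Kenig and Verchota [13] developed the $L^2$ theory of the Lamé system on arbitrary Lipschitz domains. For unilateral conditions, the fine regularity results of [1], [18], [22], [24] concern smooth or flat contact boundaries. On a flat boundary the problem reduces to an obstacle problem for the half-Laplacian [22], and in a half-plane $L^p$ bounds follow from a Lewy–Stampacchia inequality [4]. The closest earlier result known to us is due to Brown, Shen and Shi [8]. They obtained a square integrable gradient on the boundary under geometric conditions on the domain and the contact set. Besov regularity in the presence of cracks is studied in [19], and the scalar problem in polygons in [2].

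For a general Lipschitz boundary the two usual tools are missing. Tangential differences do not preserve the geometry, and the Lamé system has no maximum principle.

We answer the question for plane homogeneous isotropic bodies, with a constraint whose direction is a Lipschitz field. The results are as follows.

(a) Away from the ends of the contact boundary, the pressure belongs to $L^p$ for some $p>2$, provided the friction bound and the slope of the obstacle do. The estimate depends on the shape only through its Lipschitz constant, which may be arbitrarily large. The exponent tends to infinity as this constant tends to zero.

(b) No exponent larger than $2$ works for all Lipschitz constants. With the bounded measurable elasticity coefficients allowed in [14], the pressure can be a singular measure.

(c) For a body clamped at the top and sliding along its sides, the estimate holds up to the ends. The discrete pressures of the reciprocal formulation then converge at a rate which is uniform over all admissible shapes. Under conditions on the mesh sizes, this gives convergent methods for $L^2$ least squares design and, through a penalty, for peak pressure design whenever some admissible shape has a bounded pressure.

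Three-dimensional and anisotropic bodies are not covered by (a) and (c).

The proof rests on a maximum principle hidden in the plane problem. Suppose that the vertical displacement is prescribed on the boundary and the horizontal traction vanishes. Then the elastic energy is a multiple of $\int(\partial_2w)^2$, where $w$ is the *harmonic* extension of the vertical displacement. This holds for every simply connected Lipschitz domain. The harmonic extension of the gap is non-negative, so its dilations are admissible competitors, and their energy is known exactly.

Several ingredients are borrowed. The reduction is derived from the Kolosov–Muskhelishvili representation [20]. Regularizing a variational inequality by a family that preserves the constraint goes back to Brézis and Stampacchia [7], and a related translation method on Lipschitz domains is due to Savaré [23]. We also use Calderón's proof of the commutator estimate [10] and Bojarski's way of passing beyond the exponent $2$ [6].

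Section 1 contains the setting and the reduction to a scalar problem. In Section 2 we prove (a) and (b). Section 3 treats shape optimization, and Section 4 its approximation.

## 1. Contact problems and their scalar boundary formulation

The material obeys Hooke's law
$$\sigma(u)=l\,(\operatorname{div}u)\,\mathrm{Id}+2m\,\varepsilon(u)$$
with constants $m>0$, $l+m>0$. We write
$$E=\frac{4m(l+m)}{l+2m},\qquad [u,v]_\Omega=\int_\Omega\sigma(u):\varepsilon(v)\,dx .$$

We first recall the model of [14]. Let $J=(a,b)$, $0<C_0<\gamma$, $C_1>0$ and
$$\mathscr U_{ad}=\{\alpha\in C^{0,1}(\bar J)\mid 0\le\alpha\le C_0,\ |\alpha'|\le C_1\},\qquad \Omega(\alpha)=\{x_1\in J,\ \alpha(x_1)<x_2<\gamma\}.$$
The body rests on the half-plane $x_2\le0$. The trace of $v$ on the graph of $\alpha$, regarded as a function of $x_1$, is denoted by $\hat v$.

The space $\mathbb V(\alpha)$ consists of the $H^1$ fields vanishing on a clamped part of the remaining boundary, chosen as in [14]. The functional $\mathscr L_\alpha$ is the work of square integrable body and surface forces. The friction bound is $g\in L^2(J)$, $g\ge0$. Let $\boldsymbol\Lambda$ be the set of pairs $(\mu_1,\mu_2)$ where $|\mu_1|\le1$ a.e. in $J$ and $\mu_2$ is a non-negative functional on the trace space. The mixed problem is to find $(u,\lambda)\in\mathbb V(\alpha)\times\boldsymbol\Lambda$ such that
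$$
(\mathscr M(\alpha))\qquad
\begin{cases}
[u,v]_{\Omega(\alpha)}=\mathscr L_\alpha(v)+(g\lambda_1,\hat v_1)+\langle\lambda_2,\hat v_2\rangle&\forall v\in\mathbb V(\alpha),\\
(g(\mu_1-\lambda_1),\hat u_1)+\langle\mu_2-\lambda_2,\hat u_2+\alpha\rangle\ge0&\forall\mu\in\boldsymbol\Lambda .
\end{cases}
$$
Eliminating $u$ gives the reciprocal formulation. The displacement $u$, the friction force $g\lambda_1$ and the *pressure* $\lambda_2=\lambda_2(\alpha)$ are unique, and $u$ is bounded in $H^1$ uniformly in $\alpha$ (see [14]).

Our regularity result is local and covers more general constraints. For a function $\alpha$ on $\mathbb R$ with $|\alpha'|\le C_1$, put
$$\Omega_R=\{|x_1|<R,\ 0<x_2-\alpha(x_1)<R\},\qquad \Gamma_R=\{|x_1|<R,\ x_2=\alpha(x_1)\}.$$

**Definition 1.1.** Let $\nu$ be a Lipschitz field of unit vectors on $\Gamma_R$. A pair $u\in H^1(\Omega_R)^2$, $\lambda\in H^{-1/2}_{loc}(\Gamma_R)$ is a *local solution* with data $F,P,\psi$ if
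$$[u,v]_{\Omega_R}=\int_{\Omega_R}F\cdot v\,dx+\int_{\Gamma_R}P\cdot v\,ds+\langle\lambda,v\cdot\nu\rangle$$
for all $v\in H^1(\Omega_R)^2$ vanishing near $\partial\Omega_R\setminus\Gamma_R$, and
$$\lambda\ge0,\qquad u\cdot\nu\ge\psi,\qquad\langle\lambda,\eta(u\cdot\nu-\psi)\rangle=0$$
for all Lipschitz $\eta$ with compact support in $\Gamma_R$.

Near any interior point of the contact boundary, the solution of $(\mathscr M(\alpha))$ is a local solution with
$$\nu=e_2,\qquad\psi=-x_2,\qquad P\,ds=g\lambda_1e_1\,dx_1,\qquad\lambda\,ds=\lambda_2\,dx_1 .$$
For a curved $C^{1,1}$ foundation one takes for $\nu$ the normal of the foundation.

### Star-shaped domains

We identify $x$ with $z=x_1+ix_2$ and consider
$$G=\{re^{i\theta}\mid 0\le r<\varrho(\theta)\},\qquad \max\varrho=1,\qquad|\varrho'|\le L\varrho. \tag{1.1}$$
Let $S=\partial G$, with outer normal $n$ and counterclockwise arc length $s$. Note that $\varrho$ and $x\cdot n$ are bounded below by a positive constant depending on $L$. The norms in $L^p(S)$ and $W^{1,p}(S)$ are $\|\cdot\|_p$ and $\|\cdot\|_{1,p}$.

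*A scalar function in $H^{1/2}(S)$ is identified with its harmonic extension.* We define $N,D\colon H^{1/2}(S)\to H^{-1/2}(S)$ by
$$\langle Nw,v\rangle=\int_G\nabla w\cdot\nabla v\,dx,\qquad\langle Dw,v\rangle=\int_G\partial_2w\,\partial_2v\,dx .$$

The following known facts will be used. A star denotes the nontangential maximal function and $\mathscr A$ the Lusin area function. The constants depend on $G$ only through an upper bound for $L$.

(F1) Let $1<p<1+\pi/(2\arctan L)$. For $w\in W^{1,p}(S)$, the gradient has nontangential limits a.e., with components $\partial_sw$ and $Nw$, and
$$\|(\nabla w)^*\|_p\approx\|\partial_sw\|_p\approx\|Nw\|_p .$$
Every function in $L^p(S)$ with mean zero equals $Nw$ for some such $w$. See [17], [26]. The stated range comes from the Helson–Szegő theorem: the conformal map $\Psi$ of the disc onto $G$ with $\Psi(0)=0$ satisfies $|\arg(\zeta\Psi'/\Psi)|\le\arctan L$, so $|\Psi'|^{1-p}$ is an $A_p$ weight.

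(F2) If $\Phi$ is holomorphic near $\bar G$, then
$$\|\Phi-\Phi(0)\|_1\le C\|\mathscr A\Phi\|_1,\qquad\|\mathscr A\Phi\|_q\le C\|\Phi\|_q\quad(1<q<\infty).$$
See [11], [17].

(F3) If $u\in H^1(G)^2$, $\operatorname{div}\sigma(u)=0$ and $u|_S\in W^{1,2}(S)^2$, then
$$\|(\nabla u)^*\|_2+\|u\|_{H^{3/2}(G)}\le C\|u\|_{1,2}.$$
See [13], [12] and, for the plane case, [21, Appendix B].

By (F1), the dilations $w_r(x)=w(rx)$ converge to $w$ in $W^{1,p}(S)$ as $r\to1-$. Thus functions harmonic near $\bar G$ are dense in this space.

**Lemma 1.1.** *Let $u\in H^1(G)^2$, $\operatorname{div}\sigma(u)=0$ and $T=\sigma(u)n$. There are $\chi_1,\chi_2\in H^1(G)$ with $\partial_s\chi_1=-T_2$ and $\partial_s\chi_2=T_1$ on $S$ such that, for $h_j=u_j+\chi_j/(2m)$, the function $h_1+ih_2$ is holomorphic. Moreover, in terms of the traces on $S$,*
$$T_2=E\,Du_2+\Big(\frac E{2m}D-N\Big)\chi_2 . \tag{1.2}$$

*Proof.* Since $G$ is simply connected and the rows of $\sigma$ are divergence free, there are $\chi_1,\chi_2\in H^1(G)$ with
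$$\sigma_{11}=\partial_2\chi_2,\qquad\sigma_{12}=-\partial_1\chi_2=-\partial_2\chi_1,\qquad\sigma_{22}=\partial_1\chi_1 .$$
The formulae for $\partial_s\chi_j$ follow. Hooke's law gives
$$\partial_1h_1=\partial_2h_2=\frac{\operatorname{tr}\sigma}E,\qquad\partial_2h_1+\partial_1h_2=2\varepsilon_{12}-\frac{\sigma_{12}}m=0 .$$
Hence $h_1+ih_2$ is holomorphic, and
$$(\sigma_{21},\sigma_{22})=E\,(\partial_2h_2)\,e_2-\nabla\chi_2 .$$
Multiply this by $\nabla v$, with $v$ harmonic, and integrate over $G$. The integral of $\nabla\chi_2\cdot\nabla v$ depends only on the trace of $\chi_2$. We obtain $T_2=E\,Dh_2-N\chi_2$, which is (1.2). □

In particular, $T_2=E\,Du_2$ whenever $T_1=0$.

**Lemma 1.2.** *For $p$ as in* (F1), *the operator $D$ is bounded from $W^{1,p}(S)$ to $L^p(S)$. Moreover $2D=N-K-K_0$, where*
$$\|K_0w\|_p\le C|\nabla w(0)|,\qquad\|Kw\|_p\le CL\|\partial_sw\|_p .$$
*For fixed $p$, the constant $C$ stays bounded as $L\to0$.*

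*Proof.* Let $w=\operatorname{Re}W$ and $v=\operatorname{Re}V$, with $W,V$ holomorphic near $\bar G$ and $\int_S\operatorname{Im}V\,ds=0$. For $\phi\in W^{1,p}(S)$, the Cauchy–Riemann equations give
$$\int_S\operatorname{Im}V\,\partial_s\phi\,ds=-\int_Sv\,N\phi\,ds .$$
By (F1) and duality, $\|V\|_{p'}\le C\|v\|_{p'}$. Cauchy's formula then gives $|V'(0)|\le C\|v\|_{p'}$.

Next,
$$2\langle Dw,v\rangle=\langle Nw,v\rangle-\operatorname{Re}\int_GW'V'\,dx .$$
Put $\omega=\bar z-1/z=(\varrho-1/\varrho)e^{-i\theta}$ on $S$. Since $e^{-\pi L}\le\varrho\le1$, we have $|\partial_s\omega|\le CL$. Let $\Phi$ be the primitive of $W'V'$ with $\Phi(0)=0$. By the Stokes and residue theorems,
$$\int_GW'V'\,dx=\frac1{2i}\int_S\bar z\,W'V'\,dz=\pi W'(0)V'(0)-\frac1{2i}\int_S\Phi\,\partial_s\omega\,ds .$$
The real parts of the last two terms define $\langle K_0w,v\rangle$ and $\langle Kw,v\rangle$. The bound for $K_0$ is now clear.

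Since $\mathscr A\Phi\le(W')^*\mathscr AV$, facts (F1) and (F2) yield
$$\|\Phi\|_1\le C\|\partial_sw\|_p\|v\|_{p'} .$$
This is the bound for $K$. The lemma follows by density. □

## 2. Integrability of the contact pressure

Our principal result reads as follows.

**Theorem 2.1.** *For each $C_1>0$ there is $p(C_1)>2$, and for each $p\in[2,\infty)$ there is $c(p)>0$, with the following property. Let $2\le p<\infty$ and assume that*
$$p\le p(C_1)\qquad\text{or}\qquad C_1\le c(p). \tag{2.1}$$
*Let $(u,\lambda)$ be a local solution with $F\in L^2(\Omega_R)^2$, $P\in L^p(\Gamma_R)^2$ and $\psi\in W^{1,p}(\Gamma_R)$. Then $\lambda$ is a function on $\Gamma_{R/2}$, and*
$$
\begin{aligned}
&\|\lambda\|_{L^p(\Gamma_{R/2})}+\|u\|_{W^{1,p}(\Gamma_{R/2})}+\|u\|_{H^{3/2}(\Omega_{R/2})}+\operatorname*{ess\,sup}_{0<t<R/2}\|\nabla u\|_{L^2(\Gamma_{R/2}+te_2)}\\
&\qquad\le C\big(\|u\|_{H^1(\Omega_R)}+\|F\|_{L^2(\Omega_R)}+\|P\|_{L^p(\Gamma_R)}+\|\psi\|_{W^{1,p}(\Gamma_R)}\big).
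\end{aligned}
$$
*The numbers $p(C_1)$ and $c(p)$ do not depend on the material. The constant $C$ depends only on $C_1,p,R,l,m$ and the Lipschitz constant of $\nu$.*

Since $\nu$ is arbitrary, the orientation of the coordinates plays no role. The theorem therefore applies to any relatively open part of a Lipschitz boundary on which the constraint is imposed. On a $C^1$ boundary every finite $p$ is allowed.

We need two lemmas. The first contains the main argument.

**Lemma 2.1.** *Let $G$ satisfy* (1.1) *and $2\le p<\infty$. Assume either that $p$ is sufficiently close to $2$, depending on $L$, or that $L$ is sufficiently small, depending on $p$. Let $f\in L^p(S)$, $w\in H^{1/2}(S)$ and*
$$\lambda=Dw+f,\qquad\lambda\ge0,\qquad w\ge0,\qquad\langle\lambda,w\rangle=0 .$$
*Then*
$$\|w\|_{1,p}+\|\lambda\|_p\le C(L,p)\big(\|f\|_p+\|w\|_{H^{1/2}(S)}\big).$$

*Proof.* By Lemma 1.2 it suffices to estimate $w$.

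*(i) A Rellich inequality.* Let $v=\operatorname{Re}V$ be harmonic near $\bar G$. On $S$ we have $dz/(iz)=(1-i\varrho'/\varrho)\,d\theta$. The real part of Cauchy's formula for $(V')^2$ is
$$\int_0^{2\pi}\Big((\partial_1v)^2-(\partial_2v)^2-2\frac{\varrho'}\varrho\,\partial_1v\,\partial_2v\Big)d\theta=2\pi\operatorname{Re}V'(0)^2 .$$
Consequently
$$\|\nabla v\|_2^2\le C\|\partial_2v\|_2^2+C|\nabla v(0)|^2 . \tag{2.2}$$

*(ii) The case $p=2$.* Let $\frac12\le r<1$. By the maximum principle $w\ge0$ in $G$. Thus $w_r\ge0$ on $S$, and $\langle\lambda,w_r-w\rangle\ge0$. Since $D$ is symmetric and non-negative,
$$\langle Dw_r,w_r\rangle-\langle Dw,w\rangle\ge2\langle Dw,w_r-w\rangle\ge-2\int_Sf\,(w_r-w)\,ds .$$
By scaling, $\langle Dw_r,w_r\rangle=\int_{rG}(\partial_2w)^2dx$. Therefore
$$\int_{G\setminus rG}(\partial_2w)^2dx\le2\|f\|_2\,\|w_r-w\|_2 . \tag{2.3}$$
Put
$$X_r=\frac1{1-r}\int_r^1\|(\nabla w)(t\,\cdot)\|_2^2\,dt .$$
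This is finite because $w\in H^1(G)$. Integration along rays gives $\|w_r-w\|_2\le(1-r)X_r^{1/2}$.

Apply (2.2) to $w_t$, average over $t\in(r,1)$, and use (2.3). The result is
$$X_r\le C\|f\|_2X_r^{1/2}+C|\nabla w(0)|^2 .$$
Thus $X_r\le C(\|f\|_2^2+|\nabla w(0)|^2)$ for all $r$. There are $t_k\to1$ such that $\|\partial_sw_{t_k}\|_2^2$ obeys a bound of the same form, and $w_{t_k}\to w$ in $L^2(S)$. This proves the case $p=2$.

*(iii) Pointwise conditions.* We now know that $w\in W^{1,2}(S)$, $\lambda\in L^2(S)$ and $\lambda w=0$ a.e. Let $Mw$ be the boundary value of $x\cdot\nabla w$. Since $w\ge0$ in $G$, we have $Mw\le0$ a.e. on $\{w=0\}$. Also $\partial_sw=0$ a.e. on that set, so $Mw=(x\cdot n)Nw$ there. Hence
$$w=0,\qquad Mw\le0,\qquad Nw\le0\qquad\text{a.e. on }\{\lambda>0\}. \tag{2.4}$$

*(iv) Exponents close to $2$.* If $v$ is harmonic near $\bar G$, then so is $x\cdot\nabla v$. Thus
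$$\int_SDv\,Mv\,ds=\int_G\partial_2v\,\partial_2(x\cdot\nabla v)\,dx=\frac12\int_S(\partial_2v)^2\,x\cdot n\,ds .$$
Furthermore
$$|\nabla v(0)|^2\le C\langle Nv,v\rangle\le C\|v\|_2\|v\|_{1,2}.$$
Set $A=D+\mathrm{Id}$ and $B=M+\kappa\,\mathrm{Id}$, where $\kappa=\kappa(L)\ge1$ is large. The last two relations, (2.2), $\langle Dv,v\rangle\ge0$ and density give
$$\int_SAv\,Bv\,ds\ge c\|v\|_{1,2}^2\qquad\forall v\in W^{1,2}(S). \tag{2.5}$$

By (2.5), the operators $tA+B\colon W^{1,2}(S)\to L^2(S)$, $0\le t\le1$, are uniformly bounded below. The operator $B$ has dense range: if $k$ is harmonic near $\bar G$, then $v(x)=\int_0^1t^{\kappa-1}k(tx)\,dt$ solves $Bv=k$. By the continuity method, $A+B$ is an isomorphism. From (2.5) we also see that
$$Z=(A-B)(A+B)^{-1}$$
has norm at most $\vartheta(L)<1$ in $L^2(S)$.

By (F1) and Lemma 1.2, $A$ and $B$ are bounded from $W^{1,q}(S)$ to $L^q(S)$ for $q$ in a neighbourhood of $2$. Shneiberg's theorem, in the quantitative form of [3, Appendix A], shows that $A+B$ remains invertible in a smaller neighbourhood. The inverses are consistent, and the neighbourhood and the bounds depend only on $L$. By the Riesz–Thorin theorem, $Z$ has norm at most $(1+\vartheta)/2$ in $L^p(S)$ for $p$ close to $2$.

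Write $\lambda=Aw+f_1$, where $f_1=f-w\in L^p(S)$. By (2.4), $\lambda\,Bw\le0$ a.e. Hence
$$\lambda+Bw=k\,(\lambda-Bw)$$
with a measurable function $k$, $|k|\le1$. The function $y=(A+B)w\in L^2(S)$ therefore satisfies
$$y=kZy+(k-1)f_1 .$$
The Neumann series for this equation converges both in $L^2$ and in $L^p$. So $\|y\|_p\le C\|f_1\|_p$, and the estimate for $w=(A+B)^{-1}y$ follows.

*(v) Small $L$.* Fix $p$, and take $L$ so small that (F1) applies. By Lemma 1.2,
$$2\lambda=Nw-(Kw-f_2),\qquad f_2=2f-K_0w\in L^p(S).$$
Where $\lambda=0$ we have $Nw=Kw-f_2$. Where $\lambda>0$ we have $Kw-f_2<Nw\le0$ by (2.4). Thus $Nw=k\,(Kw-f_2)$ with $0\le k\le1$.

Let $Qy$ be the solution, up to a constant, of the Neumann problem whose datum is $y$ minus its mean. Since $K$ annihilates constants, $y=Nw$ solves
$$y=kKQy-kf_2 .$$
For small $L$, the operator $KQ$ has norm at most $\frac12$ in both $L^2$ and $L^p$. As in (iv), $\|Nw\|_p\le C\|f_2\|_p$, and (F1) completes the proof. □

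**Lemma 2.2.** *Let $G$ and $p$ be as in Lemma 2.1, and let $\|\xi\|_{W^{1,\infty}(S)}$ be sufficiently small, depending on $L,p,l,m$. Suppose that $u\in H^1(G)^2$ and $\lambda\in H^{-1/2}(S)$ satisfy*
$$[u,v]_G=\int_GF\cdot v\,dx+\int_SP\cdot v\,ds+\langle\lambda,v_2+\xi v_1\rangle\qquad\forall v\in H^1(G)^2,$$
$$\lambda\ge0,\qquad u_2+\xi u_1\ge\psi,\qquad\langle\lambda,u_2+\xi u_1-\psi\rangle=0 .$$
*Then $\|\lambda\|_p+\|u\|_{1,p}\le C\mathscr N$, where*
$$\mathscr N=\|u\|_{H^1(G)}+\|F\|_{L^2(G)}+\|P\|_p+\|\psi\|_{1,p}.$$

*Proof.* *(i) The case $\xi=0$.* The Kelvin potential $u^F$ of $F$ belongs to $H^2(G)^2$, so its gradient has a trace in $L^p(S)$. After subtracting it and changing $P$ and $\psi$, we may assume $F=0$.

Now $T=P+\lambda e_2$, so $\partial_s\chi_2=P_1\in L^p(S)$. With $w=u_2-\psi$, formula (1.2) becomes
$$\lambda=E\,Dw+\Big\{E\,D\psi+\Big(\frac E{2m}D-N\Big)\chi_2-P_2\Big\}.$$
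The expression in braces lies in $L^p(S)$ by Lemma 1.2 and (F1). Lemma 2.1 bounds $\|\lambda\|_p$ and $\|u_2\|_{1,p}$. Finally, $\partial_s\chi_1=-T_2$ and $\partial_sh_1=-Nh_2$ are bounded in $L^p(S)$. This bounds $\|u_1\|_{1,p}$.

*(ii) General $\xi$.* Put
$$Y=H^{-1/2}(S)\times H^{1/2}(S),\qquad Y_p=L^p(S)\times W^{1,p}(S).$$
For $(\tau,\phi)\in Y$, let $(y,\mu)$ solve
$$[y,v]_G+\int_Sy\cdot v\,ds=\int_GF\cdot v\,dx+\int_S(P+u)\cdot v\,ds+\langle\tau,v_1\rangle+\langle\mu,v_2\rangle\qquad\forall v\in H^1(G)^2,$$
$$\mu\ge0,\qquad y_2\ge\psi-\phi,\qquad\langle\mu,y_2-\psi+\phi\rangle=0 .$$
This is a coercive variational inequality. Its unique solution depends Lipschitz continuously on $(\tau,\phi)$ in $H^1(G)^2\times H^{-1/2}(S)$.

Multiplication by $\xi$ has small norm on $H^{\pm1/2}(S)$. Hence $\Theta(\tau,\phi)=(\xi\mu,\xi y_1)$ is a contraction of $Y$. Its fixed point is $(\xi\lambda,\xi u_1)$, for which $(y,\mu)=(u,\lambda)$.

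If $(\tau,\phi)\in Y_p$, step (i) applies to $y$ and gives
$$\|\mu\|_p+\|y\|_{1,p}\le C\big(\mathscr N+\|(\tau,\phi)\|_{Y_p}\big). \tag{2.6}$$
For small $\xi$, the map $\Theta$ therefore preserves the ball of radius $\mathscr N$ in $Y_p$. This ball is closed in $Y$, so it contains the fixed point. Now (2.6) gives the assertion. □

*Proof of Theorem 2.1.* Translate a given point of $\bar\Gamma_{R/2}$ to the origin, and let $r>0$ be small. In the first case of (2.1) take
$$G=\{|x_1|<r,\ \alpha(x_1)<x_2<(4C_1+2)r\},\qquad x^0=(2C_1+1)re_2 .$$
On the graph, $(x-x^0)\cdot(\alpha',-1)\ge r$. So $G$, centred at $x^0$ and rescaled, satisfies (1.1) with $L=L(C_1)$.

In the second case take
$$G=\{x_2>\alpha(x_1)\}\cap B(x^0,(1+C_1)r),\qquad x^0=re_2 .$$
On the part of the graph inside this disc, $|x_1|\le C\sqrt{C_1}\,r$. Hence the angle between $n$ and $x-x^0$ is $O(\sqrt{C_1})$ on $\partial G$, and (1.1) holds with $L=O(\sqrt{C_1})$. In both cases $p(C_1)$ and $c(p)$ can be chosen so that Lemma 2.1 applies.

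Let $\eta\ge0$ be a smooth cut-off function, equal to $1$ near the origin and supported in a disc in which $G$ coincides with $\Omega_R$. Let $\Sigma$ be the stress associated with the strain $\operatorname{sym}(u\otimes\nabla\eta)$; it belongs to $H^1$. Then
$$[\eta u,v]_G=[u,\eta v]_G-\int_G\big(\sigma(u)\nabla\eta+\operatorname{div}\Sigma\big)\cdot v\,dx+\int_{\partial G}\Sigma n\cdot v\,ds .$$
Thus $(\eta u,\eta\lambda)$ solves a contact problem on the whole of $\partial G$. Its obstacle is $\eta\psi$, its body force lies in $L^2$ and its surface force lies in $L^p$.

Extend $\nu$ independently of $x_2$. Rescale $G$, and rotate so that $\nu$ equals $e_2$ at the chosen point. Then $\nu=\nu_2\,(\xi,1)$ with $\|\xi\|_{W^{1,\infty}}=O(r)$. The factor $\nu_2$ is absorbed into $\lambda$ and $\psi$. For $r$ small enough, Lemma 2.2 bounds $\eta\lambda$ in $L^p$ and $\eta u$ in $W^{1,p}(\partial G)$.

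After subtracting the Kelvin potential of the body force, (F3) bounds the $H^{3/2}$ norm and the nontangential maximal function of the gradient. Short segments in the original vertical direction are nontangential. This gives the last term of the estimate near the chosen point. A finite covering and interior $H^2$ regularity finish the proof. □

**Corollary 2.1.** *Assume* (2.1) *and $g\in L^p(J)$. For every compact interval $J'\subset J$, the pressures of $(\mathscr M(\alpha))$ satisfy*
$$\sup_{\alpha\in\mathscr U_{ad}}\|\lambda_2(\alpha)\|_{L^p(J')}<\infty .$$
*The case $p=2$ requires no restriction on $C_1$.*

Two examples show the limits of the theorem.

**Example 2.1** (the exponent). Consider the wedge $x_2>-C_1|x_1|$, whose opening is $\theta_0=\pi+2\arctan C_1$. Put
$$k=\frac\pi{\theta_0},\qquad U=\frac{\operatorname{Re}(x_2+ix_1)^{k+1}}{k+1},\qquad v=-\nabla U .$$
Then $\sigma(v)=-2m\nabla^2U$ is divergence free. The harmonic function $\partial_2U$ is positive in the wedge and vanishes on its faces. By the Cauchy–Riemann equations, on the faces
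$$v_2=0,\qquad T_1=0,\qquad T_2=2mk\,|x|^{k-1}.$$
So $v$ is a local solution with $\nu=e_2$ and zero data. Its pressure is not in $L^p$ near the vertex when
$$p\ge1+\frac{\pi}{2\arctan C_1}.$$
This bound tends to $2$ as $C_1\to\infty$.

The same singularity occurs in $(\mathscr M(\alpha))$. Let $g=0$, clamp the top, and let $\alpha$ be a small tent of slope $C_1$. The field
$$u^0=\Big(\frac{l\,x_1}{l+2m},\,-x_2\Big)$$
has stress $-E\,e_2\otimes e_2$ and closes the gap. Centre $v$ at the apex of the tent and set $u=\zeta(x_2)u^0+\eta v+v'$.

Here $\zeta$ is smooth, $\zeta=1$ on $[0,C_0]$ and $\zeta(\gamma)=0$. The function $\eta$ is a cut-off around the apex. The field $v'$ is smooth, vanishes on the boundary, and cancels the traction produced by $\nabla\eta$ on the two straight faces. One can take it to be the distance from the face times a suitable smooth vector. Then $u$ solves $(\mathscr M(\alpha))$ with bounded loads, and $\lambda_2$ has the singularity above.

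**Example 2.2** (measurable coefficients). We adapt the idea of [9]. Let $l>0$. By [5], for every $\epsilon>0$ there is a singular measure $\lambda$ on $\mathbb R$ for which the masses of adjacent intervals of equal length have ratio at most $1+\epsilon$.

For $\zeta\in C_0^\infty(\mathbb R)$ and $x_2>0$, put
$$\zeta^\sharp(x)=\frac1{x_2}\int\zeta\Big(\frac{x_1-t}{x_2}\Big)d\lambda(t).$$
Choose an even $\varphi\ge0$ with $\int\varphi=1$ and $\int t^2\varphi=l/(l+2m)$. Define
$$\sigma_{11}=-(t^2\varphi)^\sharp,\qquad\sigma_{12}=-(t\varphi)^\sharp,\qquad\sigma_{22}=-\varphi^\sharp,\qquad u=-\frac{x_2\,\varphi^\sharp}{l+2m}\,e_2 .$$
Since $\partial_2\zeta^\sharp+\partial_1(t\zeta)^\sharp=0$, the field $\sigma$ is divergence free. Its traction on $x_2=0$ is $\lambda e_2$.

For small $\epsilon$ we have locally $\varphi^\sharp\le Cx_2^{-1/4}$. Moreover $\zeta^\sharp=(\int\zeta+o(1))\,\varphi^\sharp$ uniformly in $x$ as $\epsilon\to0$. So $u$ has locally finite energy, vanishes on the boundary, and satisfies $|\sigma-\sigma(u)|\le o(1)\,|\varepsilon(u)|$.

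Thus $\sigma$ is the stress of $u$ for a symmetric measurable elasticity tensor uniformly close to the isotropic one. The boundary is flat, the data vanish, and the pressure is singular.

## 3. Shape optimization with Lebesgue norms of the pressure

In the rest of the paper we change the boundary conditions of [14] so that Theorem 2.1 reaches the ends of $J$. The body is clamped at the top and slides along its vertical sides:
$$\mathbb V(\alpha)=\{v\in H^1(\Omega(\alpha))^2\mid v=0\text{ for }x_2=\gamma,\ \ v_1=0\text{ for }x_1\in\{a,b\}\}.$$
The load is $\mathscr L_\alpha(v)=\int_{\Omega(\alpha)}F\cdot v\,dx$, with $F\in L^2(J\times(0,\gamma))^2$. We also prescribe the area:
$$\mathscr U=\Big\{\alpha\in\mathscr U_{ad}\ \Big|\ \int_J\alpha\,dx_1=C_2\Big\},\qquad0<C_2<C_0(b-a).$$

We write $\|\cdot\|$ for the norm of $L^2(J)$, $\|\cdot\|_*$ for the norm dual to $H^{1/2}(J)$, and $\|\cdot\|_\alpha$ for the norm of $H^1(\Omega(\alpha))$. Constants may depend on the fixed data, but not on the shapes or the mesh sizes.

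Put $T(\alpha)=(g\lambda_1,\lambda_2)$, $w(\alpha)=\hat u+\alpha e_2$ and $\mu_g=(g\mu_1,\mu_2)$. The inequality in $(\mathscr M(\alpha))$ reads
$$\langle\mu_g-T(\alpha),w(\alpha)\rangle\ge0\qquad\forall\mu\in\boldsymbol\Lambda . \tag{3.1}$$

Reflect the solution in the vertical sides, $u_1$ oddly and $u_2$ evenly. The result is a local solution near every point of the closed graph of $\alpha$. Theorem 2.1 with $p=2$, together with $H^2$ regularity in the interior and at the flat top, gives
$$\|T(\alpha)\|+\|w(\alpha)\|_{H^1(J)}+\|u\|_{H^{3/2}(\Omega(\alpha))}+\operatorname*{ess\,sup}_{t>0}\|\nabla u(\cdot,\alpha(\cdot)+t)\|\le C . \tag{3.2}$$
Here and below, fields are extended by zero above $x_2=\gamma$.

**Theorem 3.1.** *For $\alpha,\beta\in\mathscr U$,*
$$\|\lambda_2(\alpha)-\lambda_2(\beta)\|_*\le C\|\alpha-\beta\|_\infty^{1/2}. \tag{3.3}$$
*For every $\lambda_d\in L^2(J)$, the problem*
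$$(\mathbb P_2)\qquad\min_{\alpha\in\mathscr U}\|\lambda_2(\alpha)-\lambda_d\|^2$$
*has a solution. If some $\alpha\in\mathscr U$ has a bounded pressure, then so does the problem*
$$(\mathbb P_\infty)\qquad\min_{\alpha\in\mathscr U}\|\lambda_2(\alpha)\|_{L^\infty(J)} .$$

The proof uses the following comparison of two shapes.

**Lemma 3.1.** *Let $\alpha,\beta\in\mathscr U$ and $\delta=\|\alpha-\beta\|_\infty\le(\gamma-C_0)/2$. There is $y\in\mathbb V(\beta)$ such that*
$$\|y\|_{H^{3/2}(\Omega(\beta))}\le C,\qquad\|\hat y+\beta e_2-w(\alpha)\|\le C\delta,$$
*and, for all $v\in\mathbb V(\beta)$,*
$$[y,v]_{\Omega(\beta)}=\mathscr L_\beta(v)+(T(\alpha),\hat v)+\mathscr R(v),\qquad|\mathscr R(v)|\le C\delta^{1/2}\|v\|_\beta .$$

*Proof.* Let
$$\Phi(x)=\Big(x_1,\ x_2+\delta\,\frac{\gamma-x_2}{\gamma-C_0}\Big).$$
It maps $\Omega(\beta)$ onto a domain $\Omega(\tilde\beta)$ with $\alpha\le\tilde\beta\le\alpha+C\delta$. Put $y=u\circ\Phi$, where $u$ is the solution for $\alpha$. The first two estimates follow from (3.2); for the second, integrate $\partial_2u$ between the graphs of $\alpha$ and $\tilde\beta$.

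Given $v$, extend $v\circ\Phi^{-1}$ to $\tilde v\in\mathbb V(\alpha)$ by vertical reflection in the graph of $\tilde\beta$. Then $\|\tilde v\|_\alpha\le C\|v\|_\beta$. By (3.2), the $L^2$ norm of $\nabla u$ over $\Omega(\alpha)\setminus\Omega(\tilde\beta)$ is at most $C\delta^{1/2}$. Since $\nabla\Phi=\mathrm{Id}+O(\delta)$,
$$\big|[y,v]_{\Omega(\beta)}-[u,\tilde v]_{\Omega(\alpha)}\big|\le C\delta^{1/2}\|v\|_\beta .$$
Integration along vertical segments shows that the traces of $\tilde v$ and $v$ differ by at most $C\delta^{1/2}\|v\|_\beta$ in $L^2(J)$. The same bound holds in $L^2(\mathbb R^2)$ for their extensions by zero. It remains to insert $\tilde v$ into $(\mathscr M(\alpha))$ and use $\|T(\alpha)\|\le C$. □

*Proof of Theorem 3.1.* By (3.2) we may assume that $\delta$ is as in Lemma 3.1. Let $e$ be the difference of $y$ and the solution for $\beta$. Then
$$[e,v]_{\Omega(\beta)}=(T(\alpha)-T(\beta),\hat v)+\mathscr R(v).$$
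By (3.1),
$$(T(\alpha)-T(\beta),w(\alpha)-w(\beta))\le0 .$$
Moreover $\hat e$ differs from $w(\alpha)-w(\beta)$ by $O(\delta)$ in $L^2(J)$. Taking $v=e$ and using (3.2) and Korn's inequality, we get $\|e\|_\beta\le C\delta^{1/2}$. The choice $v=(0,v_2)$ now yields (3.3).

The set $\mathscr U$ is compact for uniform convergence. By (3.2) and (3.3), uniform convergence of shapes implies weak convergence of the pressures in $L^2(J)$. Both costs are lower semicontinuous for this convergence, so the minima exist. □

## 4. Approximation of $(\mathbb P_2)$ and $(\mathbb P_\infty)$

We use the discretization of [14]. Let $\mathscr U^h$ consist of the elements of $\mathscr U$ that are piecewise linear on a partition of $J$ with mesh size $h$. Each $\Omega(\alpha_h)$, $\alpha_h\in\mathscr U^h$, is triangulated with diameters at most $Ch$ and angles uniformly bounded below. Let $\mathbb V_h(\alpha_h)\subset\mathbb V(\alpha_h)$ be the space of continuous piecewise linear fields.

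A second partition of $J$ has cells of length between $cH$ and $H$. Let $Q_H$ be the space of piecewise constant functions on it, and $\pi_H$ the $L^2$ projection onto $Q_H$.

The discrete problem is $(\mathscr M(\alpha_h))$ with $\mathbb V_h(\alpha_h)$ and $\boldsymbol\Lambda\cap Q_H^2$ in place of $\mathbb V(\alpha_h)$ and $\boldsymbol\Lambda$. It is the optimality system of a feasible coercive convex program with polyhedral constraints, so it has a solution. For each $\alpha_h$ we fix one, and call its pressure $\lambda_2^H(\alpha_h)$.

Every $\alpha\in\mathscr U$ has an approximation
$$\alpha_h\in\mathscr U^h,\qquad\|\alpha-\alpha_h\|_\infty\le C_3h, \tag{4.1}$$
with $C_3$ independent of $\alpha$. Indeed, take the nodal interpolant and restore the area by a convex combination with the constant $0$ or $C_0$. The weight of the constant is $O(h)$.

**Theorem 4.1.** *There is $c_0\in(0,1]$ such that, for small $H$, for $h\le c_0H$ and for all $\alpha\in\mathscr U$ and $\alpha_h$ satisfying* (4.1),
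$$\|\lambda_2(\alpha)-\lambda_2^H(\alpha_h)\|_*\le CH^{1/2},\qquad\|\lambda_2^H(\alpha_h)\|\le C .$$
*If $\alpha$ is fixed, $H\to0$ and $h/H\to0$, then $\lambda_2^H(\alpha_h)\to\lambda_2(\alpha)$ strongly in $L^2(J)$.*

*Proof.* We follow the usual error analysis of mixed methods [16], with (3.2) as the only regularity available. Write $T=T(\alpha)$ and $w=w(\alpha)$. Let $u_h,T_H,w_h$ be the discrete displacement and the discrete counterparts of $T$ and $w$. Take $y$ from Lemma 3.1 with $\beta=\alpha_h$, and put
$$e=y-u_h,\qquad\epsilon=\|e\|_{\alpha_h},\qquad d=\|T-T_H\|,\qquad d_*=\|\lambda_2-\lambda_2^H\|_* .$$
For $v\in\mathbb V_h(\alpha_h)$ we have
$$[e,v]_{\Omega(\alpha_h)}=(T-T_H,\hat v)+\mathscr R(v),\qquad|\mathscr R(v)|\le Ch^{1/2}\|v\|_{\alpha_h}. \tag{4.2}$$

*(i) Approximation of the multipliers.* Set
$$\mu_1^H=\frac{\pi_H(g\lambda_1)}{\pi_Hg},\qquad\mu_2^H=\pi_H\lambda_2,\qquad r=\mu^H_g-T,$$
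with $0/0=0$. Then $\mu^H\in\boldsymbol\Lambda\cap Q_H^2$, and $r$ has mean zero on each cell. Consequently
$$\|r\|\le C,\qquad\|r\|_*\le CH^{1/2}\|r\|,\qquad|(r,w)|\le CH\|r\| . \tag{4.3}$$
For fixed $\alpha$ we have $\|r\|\to0$ as $H\to0$. For the first component this follows from Lebesgue's differentiation theorem and dominated convergence.

The inverse inequality $\|\mu\|\le CH^{-1/2}\|\mu\|_*$ on $Q_H$ gives
$$\|\lambda_2-\lambda_2^H\|\le C(\|r\|+H^{-1/2}d_*),\qquad d\le C(1+H^{-1/2}d_*). \tag{4.4}$$

*(ii) The pressure error.* Let $\phi$ have norm one in $H^{1/2}(J)$. Extend it boundedly to a field $(0,v_2)\in\mathbb V(\alpha_h)$, and insert the Scott–Zhang interpolant [25] of this field into (4.2). The interpolant is bounded in $H^1$, and its trace differs from $\phi e_2$ by $O(h^{1/2})$ in $L^2(J)$. Hence
$$d_*\le C(\epsilon+h^{1/2}+h^{1/2}d).$$
For small $c_0$, (4.4) allows us to absorb the last term. We obtain
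$$d_*\le C(\epsilon+h^{1/2}),\qquad hd\le C(h+h^{1/2}\epsilon). \tag{4.5}$$

*(iii) The displacement error.* Let $y_h$ be the Scott–Zhang interpolant of $y$. The $H^{3/2}$ bound gives
$$\|y-y_h\|_{\alpha_h}\le Ch^{1/2},\qquad\|\hat y-\hat y_h\|\le Ch .$$
Thus both $\hat y_h-\hat u_h$ and $\hat e$ differ from $w-w_h$ by $O(h)$ in $L^2(J)$. Inserting $v=y_h-u_h$ into (4.2) yields
$$c\,\epsilon^2\le C(h^{1/2}\epsilon+h+hd)+(T-T_H,w-w_h).$$
By (3.1), $(T-T_H,w)\le0$. By its discrete version, $(T_H-T,w_h)\le(r,w_h)$. From (4.3),
$$(r,w_h)\le(r,w)-(r,\hat e)+Ch\|r\|\le C\|r\|\,(H+H^{1/2}\epsilon).$$
Together with (4.5), these inequalities give
$$\epsilon^2+d_*^2\le C(h+H\|r\|).$$
Finally, by (4.4),
$$\|\lambda_2-\lambda_2^H\|^2\le C\big(h/H+\|r\|\big).$$
All the assertions follow. □

We can now treat the two design problems. Choose numbers $\tau_H\to\infty$ with $\tau_HH^{1/2}\to0$, and consider
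$$(\mathbb P_2)_h^H\qquad\inf_{\alpha_h\in\mathscr U^h}\|\lambda_2^H(\alpha_h)-\lambda_d\|^2,$$
$$(\mathbb P_\infty)_h^H\qquad\inf_{\alpha_h\in\mathscr U^h,\ \mu\in Q_H}\Big\{\|\mu\|_{L^\infty(J)}+\tau_H\|\lambda_2^H(\alpha_h)-\mu\|_*\Big\}.$$
In either problem, let $\alpha_h^*$ realize the infimum up to an error tending to zero. By compactness, $\{\alpha_h^*\}$ has uniformly convergent subsequences.

**Theorem 4.2.** *Let $H\to0$.*

(a) *If $h/H\to0$, the values of $(\mathbb P_2)_h^H$ converge to the value of $(\mathbb P_2)$. Every uniform limit $\alpha^*$ of a subsequence of $\{\alpha_h^*\}$ solves $(\mathbb P_2)$, and along that subsequence $\lambda_2^H(\alpha_h^*)\to\lambda_2(\alpha^*)$ strongly in $L^2(J)$.*

(b) *If $h\le c_0H$ and some shape in $\mathscr U$ has a bounded pressure, the values of $(\mathbb P_\infty)_h^H$ converge to the value of $(\mathbb P_\infty)$. Every uniform limit of a subsequence of $\{\alpha_h^*\}$ solves $(\mathbb P_\infty)$.*

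*Proof.* Let $\alpha_h^*\to\alpha^*$ uniformly along a subsequence. Apply Theorem 4.1 with $\alpha=\alpha_h=\alpha_h^*$, and then (3.3). This shows that $\lambda_2^H(\alpha_h^*)\to\lambda_2(\alpha^*)$ in the norm $\|\cdot\|_*$ and weakly in $L^2(J)$.

(a) Let $\alpha$ solve $(\mathbb P_2)$, and let $\alpha_h$ satisfy (4.1). By Theorem 4.1, the discrete cost of $\alpha_h$ tends to the cost of $\alpha$. Hence
$$\|\lambda_2(\alpha^*)-\lambda_d\|\le\liminf\|\lambda_2^H(\alpha_h^*)-\lambda_d\|\le\limsup\|\lambda_2^H(\alpha_h^*)-\lambda_d\|\le\|\lambda_2(\alpha)-\lambda_d\| .$$
All these inequalities are therefore equalities. So $\alpha^*$ is optimal, and convergence of the norms makes the weak convergence strong.

(b) Let $\alpha$ solve $(\mathbb P_\infty)$, with value $m^*$, and let $\alpha_h$ satisfy (4.1). By Theorem 4.1 and (4.3), the pair $(\alpha_h,\pi_H\lambda_2(\alpha))$ has cost at most $m^*+C\tau_HH^{1/2}$. So the upper limit of the discrete values is at most $m^*$.

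Let $\mu_H^*$ be the function accompanying $\alpha_h^*$. These functions are bounded in $L^\infty(J)$, and $\|\lambda_2^H(\alpha_h^*)-\mu_H^*\|_*\to0$ because $\tau_H\to\infty$. Hence $\mu_H^*\to\lambda_2(\alpha^*)$ weakly-$*$ in $L^\infty(J)$, and
$$m^*\le\|\lambda_2(\alpha^*)\|_{L^\infty(J)}\le\liminf\|\mu_H^*\|_{L^\infty(J)}\le m^* .$$

In both cases the argument applies to every convergent subsequence, so the whole sequence of values converges. □

**Remark 4.1.** Suppose that a cost is Lipschitz continuous with respect to the shape in the uniform norm and the pressure in $\|\cdot\|_*$. Under the mesh condition $h\le c_0H$, Theorem 4.1 shows that its discrete and continuous optimal values differ by $O(H^{1/2})$. No smoothness of the optimal shape is needed.
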